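# A note on the limits of V and U statistics in nonparametric regression with ρ-mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the minimax exponent for estimating the error variance, skewness, kurtosis and the nonparametric R-squared from identically distributed observations with maximal correlation coefficients $\rho(l)\le Al^{-a}$. The regression function on $[0,1]^d$ is Hölder of order $\beta\le1$, the design density is bounded, and the errors are subexponential with constant conditional moments up to order four. The smoothness threshold for $\sqrt n$ estimation is $d/\min\{4,2+4a\}$, also for strictly stationary data. The rate for independent data survives at every smoothness if and only if $a\ge3/2$; necessity here uses a nonstationary example. Under a logarithmic mixing rate, V statistics are minimax up to a logarithmic factor.

**Keywords** U statistics · V statistics · ρ-mixing · minimax lower bounds

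## 1 Introduction

Averages of nonparametric residuals are a standard means of estimating features of a regression model. Martins-Filho and Yao (2006) write such averages as V statistics with kernels that depend on $n$, and show that these are equivalent to U statistics and their projections. They deduce $\sqrt n$ limit laws for estimators of the error variance, skewness, kurtosis and $R^2$. Their regression function is twice differentiable, and their model is that of Fan and Yao (1998) with independent in place of stationary observations. We ask how much smoothness and independence can be given up together.

For independent data the answer is known. Let the regression function be Hölder of order $\beta\le1$ on $[0,1]^d$ and put $s=\beta/d$. A V statistic built on $K$ cells has a smoothing bias of order $K^{-2s}$, and its diagonal contributes $K/n$. Both can be made $O(n^{-1/2})$ only if $s\ge1/2$. Deleting the diagonal replaces $K/n$ by $\sqrt K/n$ and lowers the threshold to the value $1/4$ found by Bickel and Ritov (1988) for density functionals. The resulting rate $n^{-1/2}+n^{-4s/(4s+1)}$ is minimax for the error variance (Robins et al. 2008; Shen et al. 2020; Aronow and Lopatto 2026). The last paper and Dobriban et al. (2026) also treat $\beta>1$, again under independence.

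U statistics of dependent data are usually handled by coupling with independent observations. This calls for absolute regularity (Yoshihara 1976) or for continuity conditions on the kernel (Dehling and Wendler 2010). Källberg and Seleznjev (2013) estimate quadratic density functionals under $m$-dependence. We know of no minimax result for such functionals in terms of the coefficients
$$\rho(l)=\sup_t\ \sup\{\operatorname{Corr}(F,G):F\in L^2(Z_i,\,i\le t),\ G\in L^2(Z_i,\,i\ge t+l)\}.$$
If $\rho(l)\le Al^{-a}$ for some $a>0$, every sample mean obeys the same variance bound as under independence, up to a constant. One might therefore expect the threshold $1/4$ to persist.

We show that it need not. The effect of the diagonal can be reduced only to $Kn^{-1-b}$, and the minimax exponent over all estimators is
$$\kappa=\min\Big\{\frac12,\ \frac{4s}{4s+1},\ \frac{2s(1+b)}{2s+1}\Big\},\qquad b=\min\Big\{a,\ \frac a2+\frac14\Big\}.\tag{1}$$
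This holds for each of the four parameters when the observations are identically distributed, $\beta\le1$, the design density is bounded, and the errors are subexponential with constant conditional moments up to order four. As $a$ falls from $1/2$ to $0$, the threshold moves from that of U statistics to that of V statistics.

Section 2 proves a projection theorem that uses no coupling. Section 3 applies it to regression and constructs the processes that show its sharpness. Section 4 concludes.

## 2 Projection of U and V statistics under ρ-mixing

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_{op}$ for the operator norm and $\|X\|_p=(E|X|^p)^{1/p}$. Constants $c,C$ depend only on fixed parameters, and $n$ is taken large.

Let $\{Z_t\}$ be identically distributed with $\rho\le\bar\rho$. By Theorem 1.1 of Shao (1995), if $p\ge2$, $\sum_j\bar\rho(2^j)^{2/p}<\infty$ and $Ef(Z_1)=0$, then for every finite set $T$ of times
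$$\Big\|\sum_{t\in T}f(Z_t)\Big\|_p\le C(p,\bar\rho)\,(\#T)^{1/2}\|f(Z_1)\|_p.\tag{2}$$
This extends to vector valued $f$ on taking the inner product with an independent standard normal vector.

We consider kernels $\psi_n(z,z')=\langle\phi_1(z),\phi_2(z')\rangle$, where the $\phi_i$ depend on $n$ and take values in a Euclidean space. We assume that for some $K=K_n$
$$E\phi_i(Z_1)\phi_i(Z_1)^\top\preceq CI,\qquad\|\phi_i(Z_1)\|_p\le C_p\sqrt K\quad\text{for all }p.\tag{3}$$
Put $\theta_n=\langle E\phi_1,E\phi_2\rangle$. If $\bar\phi_i$ is an average of $\phi_i(Z_t)$ over at least $cn$ times, the projection of $\langle\bar\phi_1,\bar\phi_2\rangle$ is
$$\theta_n+\langle\bar\phi_1-E\phi_1,E\phi_2\rangle+\langle E\phi_1,\bar\phi_2-E\phi_2\rangle .$$
By (2) and (3) it is within $Cn^{-1/2}$ of $\theta_n$ in $L^2$. The remainder is $\langle\bar\phi_1-E\phi_1,\bar\phi_2-E\phi_2\rangle$. For $v_n=n^{-2}\sum_{t,t'}\psi_n(Z_t,Z_{t'})$, the Cauchy–Schwarz inequality therefore gives
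$$E|v_n-\theta_n|\le C(n^{-1/2}+K/n)\qquad\text{whenever }\textstyle\sum_j\bar\rho(2^j)<\infty.\tag{4}$$

Now let $N=\lfloor\sqrt{n/6}\rfloor$ and $T_i=\{2(i-1)N+1,\dots,(2i-1)N\}$ for $i\le3N$. The blocks $T_i$ and $T_{i+l}$ are at distance at least $lN$. Define the incomplete U statistic
$$u_n=N^{-4}\sum_{i,j=1}^N\ \sum_{t\in T_i}\ \sum_{t'\in T_{2N+j}}\psi_n(Z_t,Z_{t'}),$$
and let $\hat u_n$ be its projection.

**Theorem 1** *Let $\{Z_t\}$ be identically distributed with $\rho(l)\le Al^{-a}$, $a>0$. Assume (3) with $K\ge\sqrt n$, and let $\epsilon>0$.*

*(a) With $b$ as in (1), $\|u_n-\hat u_n\|_2\le C(\sqrt K/n+Kn^{-1-b+\epsilon})$.*

*(b) If $a<1/2$, then $E|u_n-\hat u_n|\le C(n^{\epsilon}\sqrt K/n+Kn^{-1-a})$.*

We first give a matrix form of the doubling argument of Ibragimov (1975). For a positive semidefinite random matrix put $[X]_p=(E\operatorname{tr}X^p)^{1/p}$.

**Lemma 1** *For each integer $p\ge4$ there is $\gamma>0$ with the following property. Let $X_1,\dots,X_M$ be positive semidefinite, and for each $j$ let the maximal correlation between $(X_i)_{i\le j}$ and $(X_i)_{i>j}$ be at most $\gamma$. Then, with $\mu=[\sum_iEX_i]_p$,*
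$$\Big[\sum_iX_i\Big]_p\le(2M)^{2/p}\max\{\max_i[X_i]_p,\ \mu/\gamma\}.$$

*Proof* Let $X,Y$ be the sums over two adjacent intervals and let $v\ge\max\{[X]_p,[Y]_p,\mu/\gamma\}$. Expand $\operatorname{tr}(X+Y)^p$ into words. After a cyclic shift, every word other than $X^p$ and $Y^p$ contains $XY$. By Hölder's inequality its expected trace is at most $\{E\operatorname{tr}(YX^2Y)^{p/4}\}^{2/p}v^{p-2}$.

Lieb and Thirring (1976) proved that $\operatorname{tr}(BDB)^q\le\operatorname{tr}B^qD^qB^q$ for $B,D\succeq0$ and $q\ge1$. Applying this, and then the correlation bound to each entry, we get
$$E\operatorname{tr}(YX^2Y)^{p/4}\le E\operatorname{tr}X^{p/2}Y^{p/2}\le E\operatorname{tr}X^{p/2}\tilde Y^{p/2}+\gamma v^p,$$
where $\tilde Y$ is a copy of $Y$ independent of $X$. Apply $(xy)^{p/2}\le x^{p-1}y+xy^{p-1}$ to the eigenvalues of $X$ and $\tilde Y$. This bounds the last expectation by
$$\operatorname{tr}(EX^{p-1}EY)+\operatorname{tr}(EX\,EY^{p-1})\le2v^{p-1}\mu\le2\gamma v^p.$$
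If $2^p(3\gamma)^{2/p}=2$, it follows that $[X+Y]_p\le4^{1/p}v$. Induction over dyadic intervals completes the proof. □

*Proof of Theorem 1* For $i,j\le N$ put
$$U_i=(NK)^{-1/2}\sum_{t\in T_i}(\phi_1(Z_t)-E\phi_1),\qquad V_j=(NK)^{-1/2}\sum_{t\in T_{2N+j}}(\phi_2(Z_t)-E\phi_2).$$
For an interval $Q$ let $U_Q=\sum_{i\in Q}U_i$, and define $V_Q$ likewise. By (2) and (3),
$$\|U_Q\|_p\le C_p(\#Q)^{1/2},\qquad EU_QU_Q^\top\preceq C(\#Q)K^{-1}I,\tag{5}$$
and the same holds for $V_Q$. Let $\mathcal Q_k$ divide $\{1,\dots,N\}$ into consecutive intervals of length $k$, the last possibly shorter, and put
$$F(k,k')^2=\sum_{Q\in\mathcal Q_k}\sum_{P\in\mathcal Q_{k'}}\langle U_Q,V_P\rangle^2 .$$
For $k\ge N$ we have $|u_n-\hat u_n|=KN^{-3}F(k,k)$. We bound $F(1,1)$ and then merge intervals.

*The finest partition.* We have $F(1,1)^2=\langle H,H'\rangle$, where $H=\sum U_iU_i^\top$ and $H'=\sum V_jV_j^\top$. By (5), $\langle EH,EH'\rangle\le CN^2/K$. Halving the sum repeatedly gives
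$$\|H-EH\|_2^2\le(1+AN^{-a})^{1+\log_2N}\sum_iE|U_i|^4\le CN,$$
and similarly for $H'$. The two matrices depend on observations at distance at least $N^2$, so
$$\|F(1,1)\|_2\le C(NK^{-1/2}+N^{1/2-a}).\tag{6}$$

*Two estimates for $k<N$.* Let $\Gamma_kx=(\langle x,V_P\rangle)_{P\in\mathcal Q_k}$, so that $\Gamma_k^\top\Gamma_k=\sum_PV_PV_P^\top$. The mean of this matrix has operator norm at most $CN/K\le C$ and trace at most $CN$. Lemma 1 thus applies with $\mu\le CN^{1/p}$ and $[V_PV_P^\top]_p\le Ck$. For any fixed integer $p\ge4$ it gives
$$\big\||\Gamma_k|_{op}\big\|_{2p}\le Ck^{1/2}(N/k)^{2/p}.\tag{7}$$

Next let $e_Q$ be the conditional mean of $U_Q$ given all later $U_i$ and all $V_j$, and put $\mathcal E_k^2=\sum_{Q\in\mathcal Q_k}|e_Q|^2$. The indices $i\in Q$ with $2^j\le\max Q+1-i<2^{j+1}$ contribute at most $C(2^jN)^{-a}2^{j/2}$ to $\|e_Q\|_2$. Together with (5), this gives
$$\|\mathcal E_k\|_2\le C(N/k)^{1/2}N^{-a}B_k,\qquad\|\mathcal E_k\|_4\le CN^{1/2},\qquad B_k=\sum_{j\ge0,\ 2^j\le k}2^{j(1/2-a)}.\tag{8}$$

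*Merging.* Vector martingale differences satisfy $\|\sum d_i\|_q\le D_q\|(\sum|d_i|^2)^{1/2}\|_q$ for $q=1,2$. Here $D_2=1$, and $D_1$ is an absolute constant (Davis 1970, extended to vectors as in (2)).

Fix an integer $\ell\ge2$. The vectors $\Gamma_k(U_Q-e_Q)$ are martingale differences as $Q$ runs through $\mathcal Q_k$ from right to left. Place each in the row of a matrix indexed by the member of $\mathcal Q_{\ell k}$ that contains $Q$. The vectors $\Gamma_ke_Q$, placed in the same way, sum to a matrix of norm at most $\sqrt\ell\,|\Gamma_k|_{op}\mathcal E_k$. Hence
$$\|F(\ell k,k)\|_q\le D_q\|F(k,k)\|_q+(D_q+\sqrt\ell)\big\||\Gamma_k|_{op}\mathcal E_k\big\|_q.$$

Now merge the $V_P$ by the same argument, conditioning on the past. The analogues $\Gamma_k'$ and $\mathcal E_k'$ obey (7) and (8), and $|\Gamma'_{\ell k}|_{op}\le\sqrt\ell\,|\Gamma'_k|_{op}$. We obtain
$$\|F(\ell k,\ell k)\|_q\le D_q^2\|F(k,k)\|_q+C_\ell I_q(k),\tag{9}$$
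where $I_q(k)=\||\Gamma_k|_{op}\mathcal E_k\|_q+\||\Gamma'_k|_{op}\mathcal E'_k\|_q$.

For (a) take $q=\ell=2$. Hölder's inequality gives $\|XY\|_2\le\|X\|_{2p}\|Y\|_2^{1-2/p}\|Y\|_4^{2/p}$, so
$$I_2(k)\le CN^{1/2-a+(2a+3)/p}B_k\le CN^{1-2b+(2a+3)/p}\log N.$$
Choose $p$ large and apply (9) $O(\log N)$ times, starting from (6).

For (b) take $q=1$ and choose $p$ so that $\epsilon_0=1/2-a-2/p>0$. By (7) and (8), $I_1(k)\le CN^{1-2a}(k/N)^{\epsilon_0}$. We may assume $\epsilon<\epsilon_0$. Choose $\ell$ with $D_1^2\le\ell^\epsilon$. Iterating (9) bounds the mean of the final $F$ by
$$CN^\epsilon\|F(1,1)\|_1+CN^{1-2a}\sum_{k=\ell^j<N}(k/N)^{\epsilon_0-\epsilon}\le C(N^{1+\epsilon}K^{-1/2}+N^{1-2a}).$$
In both cases, multiplying by $KN^{-3}$ gives the result. □

## 3 Minimax rates in regression models

Let $y_t=m(x_t)+\varepsilon_t$ with $E(\varepsilon_t|x_t)=0$. We fix $L\ge10$ and $0<\beta\le1$, write $s=\beta/d$, and assume the following.

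A1. $x_t$ has an unknown density $g\le L$ on $[0,1]^d$.

A2. $|m|\le L$ and $|m(x)-m(x')|\le L|x-x'|^\beta$.

A3. The moments $\mu_j=E(\varepsilon_t^j|x_t)$, $j=2,3,4$, do not depend on $x_t$. Also $\mu_2\ge1$ and $E(e^{|\varepsilon_t|/L}|x_t)\le2$.

A4. The $Z_t=(x_t,y_t)$ are identically distributed and $\rho(l)\le\bar\rho(l)$ for all $l\ge1$.

Constancy of the $\mu_j$ is the assumption made in Sect. 3.2 of Martins-Filho and Yao (2006). Let $\tau$ be any one of
$$\mu_2,\qquad\alpha_3=\mu_3/\mu_2^{3/2},\qquad\alpha_4=\mu_4/\mu_2^2,\qquad\eta^2=1-\mu_2/V(y_t).$$
Put $R_n=\inf_{\hat\tau}\sup E|\hat\tau-\tau|$. The infimum is over all functions of $Z_1,\dots,Z_n$ and the supremum is over all laws satisfying A1–A4.

**Theorem 2** *Let $A,a>0$ and let $\kappa$ be given by (1).*

*(a) If $\bar\rho(l)=Al^{-a}$, then $cn^{-\kappa}/\log n\le R_n\le C_\epsilon n^{-\kappa+\epsilon}$ for every $\epsilon>0$.*

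*(b) If in addition $a<1/2$, or the third entry in (1) exceeds $\kappa$, then $R_n\asymp n^{-\kappa}$.*

*(c) If $\bar\rho(l)=A\log^{-2}(1+l)$, then*
$$c\{n^{-1/2}+(n\log^2n)^{-2s/(2s+1)}\}\le R_n\le C\{n^{-1/2}+n^{-2s/(2s+1)}\},$$
*and a function of V statistics attains the upper bound.*

*The lower bounds in (b) and (c) hold among strictly stationary sequences with i.i.d. uniform regressors.*

The proof occupies Sects. 3.1–3.3. Comparing the entries of (1) gives the following.

**Corollary 1** *Let $\bar\rho(l)=Al^{-a}$. For $(a,s)\ne(1/2,1/4)$, we have $R_n=O(n^{-1/2})$ if and only if $\beta\ge d/\min\{4,2+4a\}$. Moreover, $R_n\asymp n^{-1/2}+n^{-4s/(4s+1)}$ for every $\beta\in(0,1]$ if and only if $a\ge3/2$.*

By Theorem 3 below, the first assertion also holds among strictly stationary sequences with i.i.d. uniform regressors.

### 3.1 Estimating variance, skewness, kurtosis and $R^2$

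As in Müller et al. (2003) and Robins et al. (2008), we compare responses at nearby design points. Divide $[0,1]^d$ into $K$ equal cubes $G_k$ and put $\phi^{(i)}(x,y)=\sqrt K\,y^i(1_{G_k}(x))_{k\le K}$ for $0\le i\le4$. These maps satisfy (3).

Let $M_i(x)=E(y_t^i|x_t=x)$. By A3 this is a polynomial in $m(x)$ with bounded coefficients, so it varies by $O(K^{-s})$ on each cube. Let $w=KP(x_t\in G_k)$ on $G_k$, and put $\theta_{ij}=E(wM_iM_j)(x_t)$. The covariance of $M_i$ and $M_j$ within a cube is $O(K^{-2s})$, so
$$\langle E\phi^{(i)},E\phi^{(j)}\rangle=\theta_{ij}+O(K^{-2s}).$$
Also $\theta_{00}=K\sum_kP(x_t\in G_k)^2\ge1$. Expanding the $M_i$ gives
$$\mu_2=\frac{\theta_{20}-\theta_{11}}{\theta_{00}},\quad\mu_3=\frac{\theta_{30}-\theta_{21}-2\mu_2\theta_{10}}{\theta_{00}},\quad\mu_4=\frac{\theta_{40}-4\theta_{31}+3\theta_{22}}{\theta_{00}}-3\mu_2^2 .$$

Thus $\tau$ is a function of the $\theta_{ij}$, $Ey_t$ and $Ey_t^2$ that is Lipschitz on a fixed neighbourhood of their possible values. Estimate each $\theta_{ij}$ by the corresponding $u_n$ and the two means by sample means. Substitute, and clip the result to a bounded interval containing all values of $\tau$, using $0$ where the formula is undefined. The error is at most $C$ times the sum of the errors in the arguments. The risk is therefore at most $C(n^{-1/2}+K^{-2s})$ plus the bound in Theorem 1.

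Take $K\ge\sqrt n$ with $K\asymp n^{\max\{1/2,\kappa/(2s)\}}$. Then $K^{-2s}$, $\sqrt K/n$ and $Kn^{-1-b}$ are all $O(n^{-\kappa})$, which gives the upper bound in Theorem 2(a). If the third entry in (1) exceeds $\kappa$, the last of these terms is smaller by a power of $n$, and this absorbs the $n^\epsilon$ in Theorem 1(a). If $a<1/2$, the second entry exceeds $\kappa$, and Theorem 1(b) applies in the same way. This gives the upper bound in (b). For (c), use $v_n$ and (4) with $K\asymp n^{1/(2s+1)}$.

### 3.2 A lower bound for stationary sequences

**Theorem 3** *For either choice of $\bar\rho$ in Theorem 2,*
$$R_n\ge c\big\{n^{-1/2}+n^{-4s/(4s+1)}+(\bar\rho(n)/n)^{2s/(2s+1)}\big\},$$
*even among strictly stationary sequences with i.i.d. uniform regressors.*

Both lower bounds in this note use the usual reduction to testing. Let $\bar P$ be a mixture of admissible laws $P_\xi$ and let $P_0$ be admissible. Suppose that $|\tau(P_\xi)-\tau(P_0)|\ge\Delta_n$ with prior probability tending to one. If the total variation distance between the laws of the sample under $\bar P$ and $P_0$ stays bounded away from one, then $R_n\ge c\Delta_n$.

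*Proof* Let $E_1,E_2$ be independent standard exponentials and put $e=2(E_1-1)-(E_2-1)$. Its cumulants of orders 2, 3, 4 are $5,14,102$, and its density $f_0$ has a 1-Lipschitz logarithm. All errors below are dominated by $3E_1+E_2+2$, so the tail condition in A3 holds.

For the first term take i.i.d. data with $m$ the first coordinate, and change the coefficient $2$ in $e$ to $2+n^{-1/2}$. The squared Hellinger distance per observation is $O(1/n)$, and each of the four parameters has a nonzero derivative in this coefficient.

For the other terms we use bumps whose squares sum to one, as do Aronow and Lopatto (2026). Let $\varphi$ be smooth, supported in $(-1,1)^d$, with $\sum_{k\in\mathbb Z^d}\varphi^2(\cdot-k)=1$. For an integer $1/h$ put $K=h^{-d}$, $\delta=c_1K^{-s}$ and
$$m_\xi(x)=\delta\sum_{k\in\{0,\dots,1/h\}^d}\xi_k\,\varphi(x/h-k).$$
The $\xi_k$ are i.i.d. copies of $\operatorname{sgn}(W)|W|^{1+\sqrt{3/2}}$, scaled to variance one, where $W$ is uniform on $[-1,1]$. Then $E\xi_k^4=3$. At every $x$, therefore, $m_\xi(x)$ has mean zero, variance $\delta^2$ and vanishing third and fourth cumulants. Each $\xi_k$ is a Lipschitz function of a uniform variable, so $\xi$ satisfies the Poincaré inequality $V(H(\xi))\le CE|\nabla H(\xi)|^2$ with $C$ independent of $K$. For small $c_1$, every $m_\xi$ satisfies A2.

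Let the $x_t$ be i.i.d. uniform and let the $e_t$ be independent copies of $e$. Under $P_\xi$ put $y_t=m_\xi(x_t)+e_t$. Under $P_0$ put $y_t=m_{\xi(t)}(x_t)+e_t$, where $\xi(t)$ is an independent stationary sequence with the marginal law of $\xi$. Under $P_0$ the regression function is zero and the conditional cumulants are $5+\delta^2,14,102$. Moreover $\delta^{-2}\{\int m_\xi^2-(\int m_\xi)^2\}\to1$ in prior probability. All four parameters are thus separated by $c\delta^2$. We make two choices of $\xi(t)$.

*First choice.* Let the $\xi(t)$ be independent. Write $p_\xi$ and $p_0=Ep_\xi$ for the densities of one observation. With $\xi'$ an independent copy of $\xi$,
$$1+\chi^2(\bar P,P_0)=E(1+Y)^n\le Ee^{nY},\qquad Y=\int(p_\xi-p_0)(p_{\xi'}-p_0)/p_0.$$
Each of the $K$ grid cubes contributes to $Y$ a centered term bounded by $C\delta^2/K$. These terms fall into $2^d$ families of independent variables. The inequalities of Hölder and Hoeffding give $Ee^{nY}\le\exp(Cn^2\delta^4/K)$. Taking $K\asymp n^{2/(4s+1)}$ and $c_1$ small gives the second term.

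*Second choice.* At each time, redraw $\xi(t)$ with probability $1/n$ and otherwise keep it. With probability at least $e^{-1}$ there is no redraw at times $2,\dots,n$. Hence $P_0\ge e^{-1}\bar P$ on the sample, and only A4 remains to be checked.

Adjoin the redraw indicators to the observations. Let $G$ be a bounded centered function of the observations at times $t\ge1$, and put $H_G(\xi)=E(G|\xi(0)=\xi)$. Given the indicators, only observations before the first redraw depend on $\xi(0)$, and their expected number is at most $n$. The squared Hellinger distance between the conditional laws at $\xi$ and $\xi'$ is therefore at most
$$Cn\int(m_\xi-m_{\xi'})^2\le Cn\delta^2K^{-1}|\xi-\xi'|^2.$$
By the Cauchy–Schwarz inequality, $H_G$ is Lipschitz and $|\nabla H_G(\xi)|^2\le Cn\delta^2K^{-1}E(G^2|\xi(0)=\xi)$ almost everywhere. The Poincaré inequality gives
$$EH_G^2\le Cn\delta^2K^{-1}EG^2.$$

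The same bound holds for a bounded centered function $F$ of the observations at times $t\le0$. If $G_l$ is $G$ shifted forward by $l-1$, the Markov property gives $E(FG_l)=(1-1/n)^{l-1}E(H_FH_G)$. Thus
$$\rho(l)\le Cc_1^2\,nK^{-1-2s}e^{-l/n}.$$
Both choices of $\bar\rho$ satisfy $\bar\rho(n)e^{-l/n}\le C\bar\rho(l)$. So A4 holds for $K\asymp(n/\bar\rho(n))^{1/(2s+1)}$ and small $c_1$, which gives the third term. □

Theorem 3 contains the lower bounds in Theorem 2(b) and (c), and that in (a) for $a\le1/2$. Its proof does not use $\beta\le1$. In particular, two bounded derivatives do not suffice for $\sqrt n$ estimation when $d>4+8a$.

### 3.3 A lower bound from clustered ties

**Theorem 4** *If $\bar\rho(l)=Al^{-a}$ with $a>1/2$, so that $b=a/2+1/4$, then $R_n\ge c(n^{1+b}\log n)^{-2s/(2s+1)}$.*

Together with Theorem 3, this completes the proof of Theorem 2. When $K\gg n$, information about $\tau$ comes from ties, that is, pairs of observations in the same cell. We leave the expected number of ties essentially unchanged but gather them into a few clusters. Each cluster has its own unknown correlation, and so is worth only one tie.

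**The construction.** Put $N=\lceil\sqrt n\rceil$ and $r^2=c_0n^{-a}$. Let $\lambda>0$ and $1\le M\le N^2$ satisfy $\lambda^2NM=r^2$. Then
$$\max\{N\lambda,\ M\lambda\}\le r\sqrt N=O(n^{1/4-a/2})\to0.\tag{10}$$
Divide the times $1,\dots,N^2$ into $N$ consecutive windows of length $N$. Each pair of windows $i<j$ receives a *link* $(w_{ij},\gamma_{ij})$. Here $w_{ij}$ is $M$ with probability $1/M$ and $0$ otherwise, and $\gamma_{ij}$ has density $4\cos^2(2\pi\gamma)$ on $[-1/4,1/4]$. All these variables are independent, and $\omega$ denotes the collection.

Given $\omega$, we define a law for $z\in\{0,\pm1\}^N$ as a vine in the sense of Joe (1996) and Bedford and Cooke (2002). Call $i$ a *hit* if $z_i\ne0$. Let $\Pi_{ii}$ give mass $1-\lambda$ to $0$ and $\lambda/2$ to each sign. By induction on $j-i$ put
$$\Pi_{ij}(z_i,\dots,z_j)=\prod_{k=i}^j\Pi_{kk}(z_k)\prod_{i\le k<l\le j}\Phi_{kl}.$$
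Here $\Phi_{ij}=1$ if there is a hit strictly between $i$ and $j$, and otherwise
$$\Phi_{ij}=1+(w_{ij}-1)\frac{(|z_i|-u)(|z_j|-v)}{(1-u)(1-v)}+w_{ij}\gamma_{ij}z_iz_j.$$
The numbers $u$ and $v$ are the probabilities of a hit at $i$ under $\Pi_{i,j-1}$ and at $j$ under $\Pi_{i+1,j}$, given no hit strictly between.

We check inductively that $\Pi_{ij}$ is a probability law, invariant under $z\mapsto-z$, with marginals $\Pi_{i,j-1}$ and $\Pi_{i+1,j}$. Without the factor $\Phi_{ij}$, it joins these two laws with $z_i$ and $z_j$ conditionally independent given the coordinates between them. The terms of $\Phi_{ij}-1$ are products of conditionally centered variables, so they preserve both marginals. Finally $u,v\le\lambda/(1-N\lambda)\le2\lambda$, so $\Phi_{ij}\ge0$ by (10).

The product formula gives three further properties.

- (i) Given a hit at $k$ and its sign, the coordinates on its two sides are independent.
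- (ii) The law of the set of hits does not involve the $\gamma_{ij}$, and consecutive hits $i<j$ have $w_{ij}=M$. Given that set, the signs form a symmetric Markov chain in which consecutive hits have correlation $\gamma_{ij}$.
- (iii) $\Phi_{ij}$ involves only links inside $[i,j]$ and has mean one over the link $(i,j)$. Averaging over the links with $i\le J<j$, longest first, therefore turns $\Pi_{1N}$ into $\Pi_{1J}\otimes\Pi_{J+1,N}$. Averaging over all links makes the coordinates independent.

Given $\omega$, let each of $K$ cells draw an independent $z$ from $\Pi_{1N}$. Stamp every hit with an independent uniform time in its window. At time $t$, choose uniformly among the hits stamped $t$ and record its cell $k_t$ and sign $\zeta_t$. If there is none, or if $t>N^2$, draw $(k_t,\zeta_t)$ independently and uniformly. By symmetry, every $(k_t,\zeta_t)$ is uniform on $\{1,\dots,K\}\times\{\pm1\}$.

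**Lemma 2** *For large $n$, the sequence $(k_t,\zeta_t)$ satisfies $\rho(1)\le Cr$, $\rho(N)\le Cr^2$ and $\rho(N^2)=0$, with $C$ an absolute constant.*

*Proof* The last claim is immediate. Independent randomization at each time cannot increase $\rho$, so for the others it suffices to treat the stamped hits of all cells.

*Step 1: a likely event.* Given $\omega$, let $p_{ij}$ be the probability that $i$ is the only hit in $[i,j]$, and $p'_{ij}$ the probability that $j$ is. For $i<j$, the probability that $i$ and $j$ are consecutive hits is $w_{ij}q_{ij}$, where
$$q_{ij}=\frac{p_{i,j-1}\,p'_{i+1,j}}{1-\sum_{i<k<j}p_{k,j-1}}\le2\lambda^2 .$$
Consequently
$$p_{ij}=\lambda-\sum_{i<l\le j}w_{il}q_{il},\qquad p'_{ij}=\lambda-\sum_{i\le l<j}w_{lj}q_{lj}.\tag{11}$$

If every $w_{ij}$ were $1$, both would equal $\lambda(1-\lambda)^{j-i}$. Let $\Delta$ be the largest absolute deviation from these values. Then
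$$|q_{ij}-\lambda^2(1-\lambda)^{j-i-1}|\le C\lambda\Delta,$$
and so $\Delta\le\Delta_0+CN\lambda\Delta$. Here $\Delta_0$ is the largest absolute value of a sum in (11) with $w$ replaced by $w-1$.

Since $q_{ij}$ involves only shorter links, each such sum is a martingale. Its increments are at most $B=2M\lambda^2$, and its conditional variances add up to at most $V=4NM\lambda^4$. By Freedman (1975), it exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2Bx)\}$. Together with Chernoff's bound for the number of nonzero $w_{ij}$, this shows that the event
$$\Omega=\Big\{\Delta\le\lambda(r+M\lambda)\log^2n,\quad\sum w_{ij}\le N^2\log^2n\Big\}$$
has $P(\Omega^c)\le e^{-c\log^2n}$. On $\Omega$, (10) gives $\Delta=o(\lambda)$ and $N(\Delta+\lambda^2)=o(r)$.

*Step 2: one cell.* Cut time after a point of window $J$, and call the cut *clean* if this point ends the window. Let $\omega^-$ consist of the links between windows that both meet the past. Define $\omega^+$ likewise for the future. These collections are disjoint, and we call the remaining links *crossing*. The law of the past given $\omega$ depends only on $\omega^-$, and that of the future only on $\omega^+$.

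Fix a cell and condition on $\omega$. Let $S$ be the time and sign of its last hit in the past, and $S'$ those of its first hit in the future. Either equals $\emptyset$ if there is no such hit. Take $\sigma=(t,\zeta)$ in the past and $\sigma'=(t',\zeta')$ in the future, in windows $i$ and $j$. Then
$$P(S=\sigma)=\frac{\pi_i}{2N},\qquad P(S'=\sigma')=\frac{\pi'_j}{2N},$$
where $\pi_J=\pi'_J=\lambda$, and otherwise $p_{iJ}\le\pi_i\le p_{i,J-1}$ and $p'_{Jj}\le\pi'_j\le p'_{J+1,j}$. By Step 1, $\pi_i,\pi_j'\ge\lambda/2$ on $\Omega$, and
$$|q_{ij}-\pi_i\pi'_j|\le C\lambda(\Delta+\lambda^2)\qquad(i<j).\tag{12}$$

Define the matrix
$$T(\sigma,\sigma')=\frac{8N}\lambda\operatorname{Cov}(1_{S=\sigma},1_{S'=\sigma'}\,|\,\omega)=\frac2{N\lambda}\big\{w_{ij}(1+\gamma_{ij}\zeta\zeta')q_{ij}-\pi_i\pi'_j\big\},$$
where the first term in braces is absent if $i=j$. For a function $f$ of the cell's past put
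$$\mathcal Rf(\sigma)=\sqrt{\lambda/(8N)}\,\{E(f|S=\sigma,\omega)-E(f|S=\emptyset,\omega)\},$$
and define $\mathcal R'$ in the same way for its future. By (i),
$$\operatorname{Cov}(f,f'|\omega)=\langle\mathcal Rf,T\mathcal R'f'\rangle.\tag{13}$$
The maps $\mathcal R$ and $\mathcal R'$ depend only on $\omega^\pm=(\omega^-,\omega^+)$. On $\Omega$ we have $P(S=\sigma)P(S=\emptyset)\ge\lambda/(8N)$. Hence $|\mathcal Rf|^2\le V(f|\omega)$, and likewise for $\mathcal R'$.

Write $T=T_1+T_2$, where
$$T_1(\sigma,\sigma')=\frac2{N\lambda}\{w_{ij}(1+\gamma_{ij}\zeta\zeta')-1\}q_{ij}$$
if $(i,j)$ is crossing, and $T_1(\sigma,\sigma')=0$ otherwise. In each of $T,T_1,T_2$, the block belonging to $(i,j)$ has norm at most $C\lambda(1+w_{ij})$, with $w_{JJ}=0$. Each matrix thus has expected squared norm at most $CNr^2$, has norm at most $1$ on $\Omega$, and is always bounded by a power of $n$.

At most $N$ blocks are not crossing, and there are none for a clean cut. With (12) this gives
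$$E(|T_2|^21_\Omega)\le Cr^2,\qquad\text{and}\quad|T_2|\le r\ \text{ on }\Omega\text{ for a clean cut}.\tag{14}$$
Given $\omega^\pm$, the blocks of $T_1$, ordered by $j-i$, are martingale differences. So for every matrix $U$ that does not depend on the crossing links,
$$E(T_1|\omega^\pm)=0,\qquad E\langle T_1,U\rangle^2\le C\lambda^2M\,E|U|^2=CN^{-1}r^2E|U|^2.\tag{15}$$

*Step 3: all cells.* Let $F$ and $G$ be functions of the past and the future of all cells, each with variance one. Their conditional means given $\omega$ are independent, so $\operatorname{Cov}(F,G)=E\operatorname{Cov}(F,G|\omega)$.

As in the tensorization argument of Witsenhausen (1975), decompose $F$ and $G$, given $\omega$, into their Hoeffding components $F_D$ and $G_D$, indexed by sets $D$ of cells. These components depend on $\omega$ only through $\omega^\pm$. By (13),
$$\operatorname{Cov}(F,G|\omega)=\sum_{D\ne\emptyset}\big\langle\mathcal R^{\otimes D}F_D,\ T^{\otimes D}\mathcal R'^{\otimes D}G_D\big\rangle .$$
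The average of this over the crossing links is at most $\Lambda\,V(F|\omega^-)^{1/2}V(G|\omega^+)^{1/2}$, where
$$\Lambda=P(\Omega^c|\omega^\pm)+\sup_{k\ge1}\big|E(T^{\otimes k}1_\Omega|\omega^\pm)\big|.$$
Since $\omega^-$ and $\omega^+$ are independent, the Cauchy–Schwarz inequality gives $\operatorname{Cov}(F,G)\le\|\Lambda\|_2$.

For $k=1$, inserting or removing $1_\Omega$ costs less than any power of $n$. By (14) and (15), $\|E(T|\omega^\pm)\|_2\le Cr$. For a clean cut, $E(T|\omega^\pm)=0$ by (iii).

For $k\ge2$, let a tilde denote an independent redraw of the crossing links. Since $|T|\le1$ on $\Omega$,
$$\big|E(T^{\otimes k}1_\Omega|\omega^\pm)\big|^2=E\big(\langle T,\tilde T\rangle^k1_{\Omega\cap\tilde\Omega}\,|\,\omega^\pm\big)\le E\big(\langle T,\tilde T\rangle^21_{\Omega\cap\tilde\Omega}\,|\,\omega^\pm\big).$$
Now
$$\langle T,\tilde T\rangle=\langle T_1,\tilde T\rangle+\langle T_2,\tilde T_1\rangle+\langle T_2,\tilde T_2\rangle.$$
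By (15), the first two terms have second moments at most $Cr^4$. By (14), the second moment of the third on $\Omega\cap\tilde\Omega$ is at most $Cr^2$, and at most $r^4$ for a clean cut.

Thus $\|\Lambda\|_2\le Cr$ for every cut and $\|\Lambda\|_2\le Cr^2$ for a clean cut. Any two times at distance $N$ are separated by a clean cut, so the lemma follows. □

*Proof of Theorem 4* Use $K\asymp(n^{1+b}\log n)^{1/(2s+1)}$ equal cubes as cells, and put
$$\delta=c_1K^{-s},\qquad\lambda=\frac{2N\log n}K,\qquad M=\frac{r^2}{N\lambda^2}\asymp c_0\,nK^{-4s}.$$
Then $M\le N^2$. If $M<1$, the claimed bound is $O(n^{-1/2})$ and follows from Theorem 3. So assume $M\ge1$. For small $c_0$, Lemma 2 gives $\rho(l)\le Al^{-a}$ for all $l$.

Let $f_\pm(y)=f_0(y\mp\delta)$. Since $|f_+-f_-|\le\delta(f_++f_-)$, the functions
$$h_\zeta=\tfrac12(f_++f_-)+\tfrac{\zeta}{2\delta}(f_+-f_-),\qquad\zeta=\pm1,$$
are densities. Let $\xi$ be uniform on $\{\pm1\}^K$. Independently at each time, with probability $\delta$, replace $\zeta_t$ by $\xi_{k_t}$ under $P_\xi$ and by a fresh random sign under $P_0$. Draw $y_t$ from $h_\zeta$, where $\zeta$ is the resulting sign. Draw $x_t$ uniformly from the cube concentric with cell $k_t$ and of half its volume.

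All these laws satisfy A1 and A4. Under $P_\xi$, one observation has the law of $y=\delta\xi_k+e$ on the $k$th inner cube. For small $c_1$, this regression function has an extension satisfying A2. Under $P_0$, $y_t$ is independent of $x_t$, with mean zero and cumulants $5+\delta^2$, $14$, $102-2\delta^4$. So A3 holds, and all four parameters are separated by $c\delta^2$ with prior probability tending to one.

It remains to compare $P_0$ with the mixture $\bar P$. Let $P_0'$ be $P_0$ with $\gamma_{ij}$ increased by $\delta^2/(1-\delta)^2$ whenever $w_{ij}=M$. The density of $\gamma_{ij}$ has a Lipschitz square root, and the expected number of these links is at most $N^2/M$. The squared Hellinger distance between $P_0$ and $P_0'$ is therefore at most $C\delta^4N^2/M\le Cc_1^4/c_0$. We make it small by the choice of $c_1$.

To compare $P_0'$ with $\bar P$, apply the replacement to every hit, chosen or not. Condition on the unshifted $\omega$, the stamped hits without their signs, and the choices among them. By (ii) these have the same law in both cases. Every $t\le n$ has a hit except with probability $ne^{-K\lambda/N}=1/n$. The sign vectors of different cells are now independent, so we consider one cell with $\nu$ hits.

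If $\nu\le2$, its signs have the same law under $P_0'$ and $\bar P$. Indeed they are centered, and two hits have correlation $(1-\delta)^2\gamma_{ij}+\delta^2$ in both cases.

If $\nu\ge3$, the two laws differ by at most $C\nu^2\delta^2$ in total variation. This is because the shift changes each transition by $O(\delta^2)$, and the common sign $\xi_k$ matters only if two replacements occur. Every sign vector has probability at least $8^{-\nu}$, so the squared Hellinger distance is at most $C\nu^48^\nu\delta^4$.

By (iii), $\nu$ is unconditionally binomial with parameters $N$ and $\lambda$. The expected sum of these squared distances over all cells is thus at most
$$CK(N\lambda)^3\delta^4=O(Nr^2\log n)\to0 .$$
The total variation distance between $P_0$ and $\bar P$ on the sample is therefore at most $1/2$ for large $n$, and $R_n\ge c\delta^2$. □

## 4 Conclusion

Under A1–A4 with polynomial ρ-mixing, the four parameters studied by Martins-Filho and Yao (2006) have minimax exponent (1). The advantage of U statistics over V statistics shrinks as mixing slows, although the variance bound for sample means keeps its order. At the logarithmic rate of Theorem 2(c), no estimator improves on V statistics by a power of $n$.

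Some questions remain. For $a\ge1/2$, when the third entry in (1) attains the minimum, our bounds differ by a factor $n^{o(1)}$. The example in Theorem 4 is not stationary and its design density has gaps. It is needed only for $1/2<a<3/2$ and $s<(3-2a)/(4+8a)$, and we do not know whether stationarity or a smooth design improves the exponent there. Finally, our choice of $K$ uses $\beta$ and $a$.
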